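# Off-policy Learning for Multiple Loggers of Unknown Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs from several policies are commonly pooled by giving each logger a weight. The generalization bound for this estimator says that loggers which overlap poorly with the target policy are harmless, because they can be given no weight. However, a log stores only the propensities of the actions taken, so the weights must themselves be learned. We ask how much of the bound survives. For $J$ logs of $k$ records, an unknown $m$ of which have importance ratios at most $M$, we determine the minimax evaluation error up to universal constants. If half of the loggers are good, known weights give error $\sqrt{M/(kJ)}$. Without them, the best possible error for long logs is $\sqrt{M/(k\log^3 J)}$, and no number of loggers brings it below order $k^{-2}$. The optimal rate is attained with weights of both signs. For learning over a policy class $\mathcal H$, unknown weights cost only a constant factor up to $J\approx\log|\mathcal H|$ loggers. We also find the optimal evaluation rate when every record stores its logger's whole action distribution. The known-weights rate then holds up to $J\approx Mk$ loggers and fails beyond.

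## 1 Introduction

A recommender or advertising system records each interaction as a context, an action, the feedback, and the probability with which the action was drawn. A platform that runs many experiments accumulates one such log per policy. It would like to pool these logs to evaluate a new policy $h$, or to learn one.

The $\lambda$-weighted inverse propensity score (IPS) estimator of Agarwal et al. [1] pools the logs with one weight per logger. He et al. [7] bound its error for fixed weights and build a learning method on the bound. Suppose that $m$ of the $J$ loggers satisfy $h\le Mh_j$ and that each log has $k$ records. With all the weight on these loggers, their bound is of order $\sqrt{M/(mk)}$, whatever the other loggers do.

A log does not show which actions its logger neglects, so one does not know which $m$ loggers to use. In both papers the weights are estimated from the logs. This raises our question: **can any method achieve, from the logs alone, what the right weights achieve?**

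In general it cannot. When half of the loggers are good, the minimax error has the following order, where $\Lambda=\log(e+J)$.

| Number of loggers | Minimax error |
|---|---|
| $\Lambda\le k/M$ | $\sqrt{M/(k\Lambda^3)}$ |
| $k/M<\Lambda\le k\log M$ | $\min\{1,\ \log^2(eM\Lambda/k)/\Lambda^2\}$ |
| $\Lambda>k\log M$ | $k^{-2}$ |

In the first regime, $J/2$ good logs hidden among $J$ are worth only about $\log^3J$ logs known to be good.

Our contributions are the following.

- We give matching upper and lower bounds for evaluation, for all $J$, $m\ge1$, $k\ge2$ and $M\ge4$. The lower bound applies to every estimator and uses loggers with full support.
- We introduce a signed weighted IPS estimator, whose analysis needs no model of the feedback or of the bad loggers.
- We give a learning algorithm that competes with every policy covered by half of the loggers.
- We determine how much is recovered by logging full action distributions, or by keeping the loggers executable.

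Section 2 states the problem and discusses earlier work. Section 3 analyzes evaluation, and Section 4 treats learning. Section 5 proves the lower bounds, and Section 6 considers richer logs.

## 2 Preliminaries

### 2.1 Problem Setting

We use the model of [7], with finite context and action spaces and a loss $\delta(x,y)\in[0,1]$. The risk of a policy is
$$R(h)=\mathbb E_{x\sim P,\,y\sim h(\cdot|x)}\,\delta(x,y).$$
There are $J$ independent logs. Log $j$ has $k\ge2$ independent records $(x,y,\delta,p)$, where $x\sim P$, $y\sim h_j(\cdot|x)$, $\delta=\delta(x,y)$ and $p=h_j(y|x)$. We write $n=Jk$.

Fix $M\ge4$. Logger $j$ **covers** $h$ if $h(y|x)\le Mh_j(y|x)$ for all $x,y$. In the notation of [7], this is $d_\infty(h\|h_j)\le M$. An instance is *admissible* if at least $m\ge1$ loggers cover $h$. The other $s=J-m$ loggers are arbitrary.

An estimator sees the $J$ logs and knows $h$, $M$ and $m$. The **minimax error** $\mathcal E$ is the infimum of the $\varepsilon$ for which some estimator satisfies
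$$\mathbb P(|\hat R-R(h)|\le\varepsilon)\ge3/4$$
on every admissible instance, whatever the sizes of the spaces. Our lower bounds hold even if $P$ is known.

The symbols $\lesssim$ and $\asymp$ hide only universal constants. Throughout, $\sigma^2=M/k$.

### 2.2 Related Work

Kallus et al. [10] prove that estimating the weights of [1] does not increase the asymptotic variance. They also derive the efficiency bound for multiple loggers. Huh and Seo [8] attain the optimal asymptotic variance in a larger class of weighted estimators. Both results keep the loggers fixed and let every log grow. Our results show that the equivalence between known and estimated weights is far from uniform.

The fact that clipping bias is controlled by an estimable missing weight goes back to Bottou et al. [2]. Sachdeva et al. [12] study deficient support for one logger. Our learner uses the pessimism principle, as in Jin et al. [9], with a median-of-means argument. Hanneke and Kpotufe [6] prove a related impossibility in multitask classification, where many small sources cannot be pooled adaptively.

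The closest mathematical work is by Carpentier et al. [4]. They estimate the smallest mean of $J$ Gaussian observations when most, or a given number, of the means equal it. They use Chebyshev polynomials and moment matching. For long logs our rate has the same form as theirs, including the exponent $3/2$ and the dependence on $s/m$, and their result guided ours.

Their theorem does not apply here, because the noise has an unknown law that varies between loggers. In their own non-Gaussian contamination model the exponent drops to $1/2$. We recover $3/2$ by using the repeated records within a log. The other two regimes have no counterpart in their model.

Unbiased estimation of polynomials, paired with moment-matching lower bounds, is the method of [11, 3, 15]. That $k$ observations per source identify only $k$ moments of a population of sources is central to [13, 14].

## 3 Generalization Error Analysis

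We borrow one classical inequality.

**Lemma 3.1** (Bernstein; see [5, Chapter 4]). *For $z\in\mathbb C$, define $g(z)\ge0$ by $\cosh g(z)=|z|+|1-z|$. Every polynomial $f$ of degree at most $q$ satisfies $|f(z)|\le e^{qg(z)}\max_{[0,1]}|f|$.*

### 3.1 The Signed Weighted IPS Estimator

For each record put $w=\min\{M,h(y|x)/p\}$ and $Z=1-w$. In log $j$, the mean of $Z$ is the *uncovered mass*
$$U_j=\mathbb E_x\sum_y\big(h(y|x)-Mh_j(y|x)\big)_+\in[0,1].$$
It vanishes for a covering logger. The variance $v_j$ of $Z$ is at most $\mathbb Ew^2\le M$.

We reserve the first $k'=\lfloor k/2\rfloor$ records of each log for its weight. Let $\hat R_j$ be the average of $1-w(1-\delta)$ over the remaining records. Its mean is $R(h)+\mathbb E_x\sum_y(h-Mh_j)_+(1-\delta)$, so
$$R(h)\le\mathbb E\hat R_j\le R(h)+U_j,\qquad \operatorname{Var}\hat R_j\le2\sigma^2. \tag{1}$$

We want weights whose means fall quickly as $U_j$ leaves zero. Let $T_a$ be the Chebyshev polynomial of degree $a$. For integers $a,\ell\ge1$ with $q=a\ell\le k'$, set
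$$Q(u)=\left(\frac{1-T_a(1-2u)}{2a^2u}\right)^{\ell}=\sum_i c_iu^i.$$
Both $Q(u)$ and $uQ(u)$ are polynomials of degree at most $q$. At $u=\sin^2t$ the fraction equals $\sin^2(at)/(a^2\sin^2t)$. Hence, on $[0,1]$,
$$Q(0)=1,\qquad 0\le Q(u)\le\min\{1,(a^2u)^{-\ell}\},\qquad uQ(u)\le a^{-2}. \tag{2}$$

Let $e_i$ be the $i$-th elementary symmetric polynomial, and let $Z_1^j,\dots,Z_{k'}^j$ come from the reserved records of log $j$.

**Signed Weighted IPS Estimator**
$$\omega_j=\sum_i c_i\binom{k'}{i}^{-1}e_i(Z^j_1,\dots,Z^j_{k'}),\qquad 
\hat R_{sgn}(h)=\frac{\sum_j\omega_j\hat R_j}{\sum_j\omega_j}.$$

We set the estimate to zero if the denominator vanishes. Otherwise its error is $G/S$, where
$$S=\sum_j\omega_j,\qquad G=\sum_j\omega_j(\hat R_j-R(h)).$$

Below, $\zeta$ is a standard complex Gaussian variable. Thus $|\zeta|^2$ is exponential with mean one, and $\mathbb E\zeta^i\bar\zeta^{\,l}=i!\,\mathbf 1\{i=l\}$.

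**Lemma 3.2.** *Let $\tau_j=3\sqrt{v_j/k}$, and suppose that*
$$\mathbb E\big[(1+|\zeta|^2)\,e^{2qg(U_j+\tau_j\zeta)}\big]\le V\quad\text{for all }j. \tag{3}$$
*Put $\Sigma^2=JV(11\sigma^2+a^{-4})$. Then, for arbitrary loggers,*
$$\mathbb ES=\sum_jQ(U_j),\quad \operatorname{Var}S\le JV,\quad 0\le\mathbb EG\le\sum_jU_jQ(U_j),\quad \operatorname{Var}G\le\Sigma^2.$$
*If at least $m$ loggers cover $h$ and $m^2\ge400JV$, then with probability at least $0.98$,*
$$S\ge\mathbb ES/2\ge m/2\quad\text{and}\quad |G-\mathbb EG|\le10\Sigma.$$

*Proof.* By independence, $\mathbb E\omega_j=Q(U_j)$, and $\omega_j$ is independent of $\hat R_j$. The statements about the means follow from (1) and (2).

For the variances, drop the index $j$. A symmetric multi-affine polynomial is determined by its values on the diagonal, so
$$\omega=\sum_i\frac{Q^{(i)}(U)}{i!}\binom{k'}{i}^{-1}e_i(Z_1-U,\dots,Z_{k'}-U).$$
These terms are orthogonal. Since $\binom{k'}{i}^{-1}\le i!\,(e/k')^i\le i!\,(9/k)^i$,
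$$\mathbb E\omega^2=\sum_i\frac{Q^{(i)}(U)^2\,v^i}{i!^2\binom{k'}{i}}\le\sum_i\frac{Q^{(i)}(U)^2\tau^{2i}}{i!}=\mathbb E|Q(U+\tau\zeta)|^2.$$
Let $z=U+\tau\zeta$. Lemma 3.1 and (2) give $|Q(z)|\le e^{qg(z)}$ and
$$U|Q(z)|\le|zQ(z)|+\tau|\zeta||Q(z)|\le(a^{-2}+\tau|\zeta|)\,e^{qg(z)}.$$
Therefore $\mathbb E\omega^2\le V$ and, by Cauchy–Schwarz, $U^2\mathbb E\omega^2\le(a^{-4}+9\sigma^2)V$. By (1),
$$\mathbb E\big[\omega_j^2(\hat R_j-R(h))^2\big]\le(2\sigma^2+U_j^2)\,\mathbb E\omega_j^2\le(11\sigma^2+a^{-4})V.$$
Summing over $j$ gives both variance bounds. Chebyshev's inequality gives the last claim. $\square$

### 3.2 The Minimax Error

Let $\psi(t)=t^{1/4}$ for $t\le1$ and $\psi(t)=1+\log t$ for $t>1$. For $\Lambda\ge1$, define
$$\kappa=\frac{M\Lambda}{k},\qquad q_*=q_*(\Lambda)=\min\Big\{k,\ \Big\lceil\frac{\Lambda}{\psi(\kappa)}\Big\rceil\Big\}.$$
The function $q_*$ is nondecreasing, and $q_*(2\Lambda)\le2q_*(\Lambda)$. When $\kappa\le1$ we have $\Lambda\kappa^{-1/4}\le k/M$. Consequently,
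$$\Lambda\kappa^{-1/4}\le q_*\le2\Lambda\kappa^{-1/4}\ \ \text{if }\kappa\le1,\qquad q_*\le2\Lambda\ \ \text{if }\kappa>1. \tag{4}$$

The next lemma shows that a degree of order $q_*$ inflates the variance by only $e^{O(\Lambda)}$.

**Lemma 3.3.** *Suppose that $q_*\ge640$ and $q\le q_*/320$. Then (3) holds with $V=3e^{\Lambda/10}$, and $\sigma q_*^2\lesssim e^{\Lambda/5}$.*

*Proof.* For $U\in[0,1]$ we have $\cosh g(U+\xi)\le1+2|\xi|$, and so $g(U+\xi)\le2\log(1+2\sqrt{|\xi|})$. Put $\xi=\tau_j\zeta$ and $t=|\zeta|^2/\Lambda$. Then $\sqrt{|\xi|}\le(9\kappa t)^{1/4}\le2\kappa^{1/4}(1+t)$. By Bernoulli's inequality,
$$g(U_j+\xi)\le2(1+t)\log(1+4\kappa^{1/4})\le8(1+t)\psi(\kappa).$$
We also have $\Lambda/\psi(\kappa)\ge q_*/2\ge160q$. Hence $2qg\le(\Lambda+|\zeta|^2)/10$. Since $\mathbb E(1+|\zeta|^2)e^{|\zeta|^2/10}<3$, (3) follows.

If $\kappa\le1$, then (4) gives $\sigma q_*^2\le4\Lambda^{3/2}$. If $\kappa>1$, then $\psi(\kappa)\le\Lambda/320$ gives $\sigma\le\sqrt\kappa\le e^{\Lambda/640}$, and $q_*\le2\Lambda$. This proves the second claim. $\square$

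We can now state the main theorem.

**Theorem 3.4.** *Let $\gamma=\log(1+\sqrt{s/m})$ and $\Lambda=\log(e+s^2/J)$. Then*
$$\mathcal E\asymp\min\Big\{1,\ \sqrt{\frac Mn}+\frac{\gamma^2}{q_*(\Lambda)^2}\Big\}.$$

*Proof of the upper bound.* Let $\ell=1$ if $s\le m$, and $\ell=\lceil\log(s/m)\rceil$ otherwise. Then
$$\gamma^2\asymp\ell^2\min\{1,s/m\}. \tag{5}$$

*Case 1: $m<40J^{3/4}$.* Use $\min_j\hat R_j$, projected onto $[0,1]$. By (1), the smallest of the means is $R(h)$. Bernstein's concentration inequality and a union bound give error $\lesssim\min\{1,\sigma\sqrt{\log2J}\}$.

If $J$ is below a universal constant, this is $\lesssim\sqrt{M/n}$. Otherwise $\gamma\asymp\Lambda\asymp\log J$, and (4) gives $\gamma^2/q_*^2\gtrsim\min\{1,\sigma\sqrt\Lambda\}$.

*Case 2: $q_*<640\ell$.* The plain average of the $\hat R_j$ has bias at most $s/J$ and variance at most $2M/n$. By (5), $s/J\lesssim\gamma^2/q_*^2$.

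*Case 3: neither condition holds.* Use $\hat R_{sgn}$ with $a=\lfloor q_*/(320\ell)\rfloor\asymp q_*/\ell$. Then $q\le k'$, and Lemma 3.3 applies. Also $m^2\ge1600J^{3/2}\ge400JV$, because $e^\Lambda\le e+J$.

By (2), $\mathbb EG\le s/a^2$. Splitting $\sum_jU_jQ(U_j)$ at $U_j=e/a^2$ also gives
$$\mathbb EG\le\frac e{a^2}\big(\mathbb ES+se^{-\ell}\big)\le\frac{2e}{a^2}\,\mathbb ES.$$
Together with (5), these bounds give $\mathbb EG/\mathbb ES\lesssim\gamma^2/q_*^2$. By Lemma 3.2, with probability at least $0.98$,
$$|\hat R_{sgn}-R(h)|\lesssim\frac{\gamma^2}{q_*^2}+\frac{\sqrt J}{m}\,e^{\Lambda/20}\,(\sigma+a^{-2}). \tag{6}$$

Suppose that $s^2\le J$. Then $\Lambda<2$, $\ell=1$ and $m\ge J/2$. Since $q_*\ge640$, (4) forces $\kappa\le1$ and $a^{-2}\lesssim\sigma$. The last term of (6) is then $\lesssim\sigma/\sqrt J=\sqrt{M/n}$.

Suppose instead that $s^2>J$. Then $e^\Lambda\le4s^2/J\le4J$. With $m\ge40J^{3/4}$, this gives
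$$\sqrt J/m\le2\min\{1,s/m\}\,e^{-\Lambda/4}.$$
Lemma 3.3 gives $\sigma+a^{-2}\lesssim e^{\Lambda/5}\ell^2/q_*^2$. By (5), the last term of (6) is $\lesssim\gamma^2/q_*^2$. $\square$

The lower bound is proved in Section 5.

For long logs ($\kappa\le1$) and $s\le m$, the theorem reads
$$\mathcal E\asymp\sqrt{\frac Mn}\left(1+\frac{s/\sqrt J}{\log^{3/2}(e+s^2/J)}\right).$$
In this range, the known-weights rate is attainable exactly when there are $O(\sqrt J)$ bad loggers.

For real $t\ge1$, write $\varphi(t)=q_*(\log(e+t))^{-2}$.

**Corollary 3.5.** *If $J\ge2$ and $m=\lceil J/2\rceil$, then $\mathcal E\asymp\varphi(J)$, which has the orders listed in Section 1.*

*Proof.* Here $\gamma\asymp1$ and $\log(e+s^2/J)\asymp\log(e+J)$, so we may take $\Lambda=\log(e+J)$. If $q_*\ge640$, Lemma 3.3 gives $\sqrt{M/n}\lesssim q_*^{-2}$. Otherwise both sides are of order one. The table follows from the definition of $q_*$, because $\Lambda/\psi(\kappa)$ is increasing in $\Lambda$ and has order $k$ at $\Lambda=k\log M$. $\square$

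## 4 Learning Methods

Let $\mathcal H$ be a finite policy class, let $0<\eta\le1/4$, and put $H=\log(|\mathcal H|/\eta)$. Let $h^*$ have the least risk among the members of $\mathcal H$ that are covered by at least half of the loggers. We assume that such a member exists. The covering half may depend on the policy, and other policies may have no covering logger.

The learner has two branches. With few loggers, it searches over their subsets. With many, it turns the signed estimator into an upper confidence bound that is valid without any coverage. Let $C_1$ be a sufficiently large universal constant.

> **Algorithm 1: Learning with Unknown Overlap**
>
> 1. If $J\le C_1H$, minimize $\sum_{j\in I}\hat R_j(h)$ over $h\in\mathcal H$ and sets $I$ of $\lceil J/2\rceil$ loggers. Return the minimizing policy.
> 2. Otherwise form $\Gamma=\lceil130H\rceil$ disjoint groups of $J'=\lfloor J/\Gamma\rfloor$ loggers. Put $\Lambda=\log(e+J')$. If $q_*<640$, return any policy.
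> 3. Set $\ell=1$, $a=\lfloor q_*/320\rfloor$ and $\Sigma^2=3J'e^{\Lambda/10}(11\sigma^2+a^{-4})$.
> 4. For each $h$ and each group, compute $B(h)=(\sum_j\omega_j\hat R_j+10\Sigma)/S$, with sums over the group. Put $B(h)=\infty$ if $S\le0$.
> 5. Let $\bar R(h)$ be the $\lceil\Gamma/10\rceil$-th smallest of these $\Gamma$ values. Return a minimizer of $\bar R$.

**Theorem 4.1.** *With probability at least $1-\eta$, the output $\hat h$ satisfies*
$$R(\hat h)-R(h^*)\lesssim\begin{cases}\sqrt{MH/n},&J\le H,\\ \varphi(J/H),&J>H.\end{cases}$$
*Conversely, there is a universal $c>0$ such that, for $J\ge2$, no rule choosing between two policies guarantees excess risk below $c\,\varphi(J)$ with probability $3/4$.*

For $J\le H$, this is the rate that known weights and a union bound would give. For $J\ge H^2$, the upper and lower bounds match.

*Proof of the upper bound.* In step 1, the average of $\hat R_j(h)$ over $I$ has mean at least $R(h)$. Equality holds if every logger in $I$ covers $h$. Apply Bernstein's concentration inequality to the at most $2^J|\mathcal H|$ pairs $(h,I)$. The excess risk is
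$$\lesssim\min\{1,\sqrt{M(J+H)/n}\}.$$
This proves the claim for $J\le H$. For $H<J\le C_1H$, it is $\lesssim\min\{1,\sigma\}\lesssim\varphi(J/H)$ by (4).

Now let $J>C_1H$, so that $\varphi(J')\asymp\varphi(J/H)$. If $q_*<640$, the claim is trivial. Otherwise Lemmas 3.2 and 3.3 apply in each group. When $S>0$,
$$B(h)-R(h)=(G+10\Sigma)/S.$$
Since $\mathbb EG\ge0$, Chebyshev's inequality gives $\mathbb P(B(h)<R(h))\le0.01$ for every $h$.

Step 2 discards fewer than $\Gamma\le J/10$ loggers. So at least two fifths of the retained loggers cover $h^*$. It follows that at least $\Gamma/5$ groups contain $J'/4$ or more such loggers.

For $C_1$ large enough, $(J'/4)^2\ge400J'V$. In each of these groups, with probability at least $0.98$,
$$B(h^*)-R(h^*)\le\frac{8(J'a^{-2}+20\Sigma)}{J'}\lesssim a^{-2}+\frac{e^{\Lambda/20}(\sigma+a^{-2})}{\sqrt{J'}}\lesssim\varphi(J').$$
The last step uses Lemma 3.3.

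The groups are independent. By Hoeffding's inequality, outside an event of probability at most $(|\mathcal H|+1)e^{-2(0.09)^2\Gamma}\le\eta$, we have
$$\bar R(h)\ge R(h)\ \text{ for all }h,\qquad \bar R(h^*)-R(h^*)\lesssim\varphi(J').$$
The claim follows from $R(\hat h)\le\bar R(\hat h)\le\bar R(h^*)$. $\square$

## 5 Lower Bounds

### 5.1 Hard Instances

Each hard logger removes one action from its candidate list and randomizes uniformly over the rest. Its logged propensities then reveal nothing about its quality.

Let $K=\lceil M\rceil-1$, so that $3\le K<M$ and $K\ge3M/4$. Contexts are uniform on $N$ points. The actions are $0,1,\dots,K-1$ and $\star$. The policy $h$ always plays $0$, and $h'$ always plays $\star$. Draw the values $\delta(x,0)$ independently from Bernoulli$(\rho)$, and give every other action loss $1/2$.

A logger of *type* $(\alpha,\beta)\in[0,\rho]\times[0,1-\rho]$ is drawn as follows, independently at each context.

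- It keeps action $0$ with probability $\alpha/\rho$ if $\delta(x,0)=1$, and with probability $\beta/(1-\rho)$ otherwise.
- If it keeps $0$, it drops a uniformly random action in $\{1,\dots,K-1\}$. Otherwise it drops $0$.
- It gives probability $\theta>0$ to the dropped action and $(1-\theta)/K$ to each other action.

All these choices are made before any data are collected, so they define a prior over instances. Every logger has full support. For small $\theta$, every logger covers $h'$, and loggers of type $(\rho,1-\rho)$ cover $h$.

Let $N\to\infty$ and $\theta\to0$. Then $R(h)\to\rho$ in probability. With probability tending to one, no context repeats and no dropped action is played. So, up to vanishing total variation, the contexts and propensities are uninformative, and the records are independent given the types. Their law $\pi_{\alpha\beta}$ is

| Outcome | $y=0,\ \delta=1$ | $y=0,\ \delta=0$ | $y=\star$ | other action, uniformly |
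|---|---|---|---|---|
| Probability | $\alpha/K$ | $\beta/K$ | $1/K$ | $1-(1+\alpha+\beta)/K$ |

This law is affine in the type and does not depend on $\rho$.

We compare two *worlds*, with $\rho_\pm=(1\pm\varepsilon)/2$, $\varepsilon\le1/4$, and i.i.d. types. Let $\Pi_\pm$ be the limiting law of one log. It suffices to verify two conditions.

- **(A)** In each world, at least $m$ loggers cover $h$ with probability at least $0.9$.
- **(B)** $J\chi^2(\Pi_-\|\Pi_+)\le0.01$.

Indeed, (B) bounds the total variation between the two datasets by $0.1+o(1)$. By (A), an estimator with error at most $\varepsilon/3$ with probability $3/4$ would identify each world with probability at least $0.675-o(1)$. These statements are incompatible, so $\mathcal E\ge\varepsilon/3$.

The same argument applies to choosing between $h$ and $h'$, because $R(h')=1/2$.

### 5.2 Matching Moments

**Lemma 5.1.** *Let $r\ge1$ be an integer, let $b,\Delta>0$, and put $\varepsilon=\Delta\tanh^2(b/r)$. There are probability measures $\mu$ on $[0,\Delta]$ and $\nu$ on $[\varepsilon,\Delta]$ with the same first $r$ moments, such that $\mu\{0\}\ge\cosh^{-2}b$ and $\nu\{\varepsilon\}\ge\cosh^{-2}b$.*

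*Proof.* Let $T(t)=T_r\big(\frac{\Delta+\varepsilon-2t}{\Delta-\varepsilon}\big)$. Then $T(0)=\cosh2b$, and there are points $\varepsilon=t_0<\dots<t_r=\Delta$ with $T(t_i)=(-1)^i$.

For every polynomial $f$ of degree at most $r$, Lagrange interpolation gives
$$f(0)=\sum_il_if(t_i),\qquad l_i=\prod_{i'\ne i}\frac{t_{i'}}{t_{i'}-t_i}.$$
The sign of $l_i$ is $(-1)^i$, and $l_0\ge1$. Taking $f=1$ and $f=T$ shows that
$$\sum_{i\text{ even}}l_i=1+\sum_{i\text{ odd}}|l_i|=\cosh^2b.$$
Let $\mu$ put mass $1$ at $0$ and mass $|l_i|$ at each $t_i$ with $i$ odd. Let $\nu$ put mass $l_i$ at each $t_i$ with $i$ even. Divide both measures by $\cosh^2b$. $\square$

Take $\Delta\le1/4$, and draw $u\sim\mu$ and $v\sim\nu$ independently. Give a logger the type
$$(\rho_+-u,\ \rho_+-v)\ \text{ in world }+,\qquad(\rho_+-v,\ \rho_+-u)\ \text{ in world }-.$$
Both types are valid, because $u\ge0$ and $v\ge\varepsilon$. In either world, the logger covers $h$ when $(u,v)=(0,\varepsilon)$. This event has probability
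$$A\ge\cosh^{-4}b\ge\max\{1-2b^2,\ e^{-4b}\}. \tag{7}$$

Suppose that a record law $\pi_0$ satisfies $\Pi_+\ge A_0\pi_0^{\otimes k}$, and put $f=\pi_{\alpha\beta}/\pi_0-1$. The density of $\Pi_\pm$ with respect to $\pi_0^{\otimes k}$ is $\mathbb E_\pm(1+f)^{\otimes k}$.

Expand this product over subsets of the $k$ records. Different subsets give orthogonal terms. Terms of order at most $r$ are polynomials of degree at most $r$ in the type, so their means agree in the two worlds. With norms in $L^2(\pi_0^{\otimes i})$, we obtain
$$\chi^2(\Pi_-\|\Pi_+)\le\frac1{A_0}\sum_{i=r+1}^k\binom ki\big\|\mathbb E_+f^{\otimes i}-\mathbb E_-f^{\otimes i}\big\|^2. \tag{8}$$
For $r=k$, the two limiting laws are identical. This is the source of the floor $k^{-2}$.

### 5.3 Proof of the Lower Bounds in Theorems 3.4 and 4.1

Let $\pi_0=\pi_{\rho_+\rho_-}$ and $D=|\alpha-\rho_+|+|\beta-\rho_-|$. Then
$$\|f\|^2=\frac{(\alpha-\rho_+)^2}{K\rho_+}+\frac{(\beta-\rho_-)^2}{K\rho_-}+\frac{(1-\alpha-\beta)^2}{K(K-2)}\le\frac{4D^2}K. \tag{9}$$

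First let every logger cover $h$. By (9), the $\chi^2$ divergence per record is at most $16\varepsilon^2/K$. So (A) and (B) hold with $\varepsilon\asymp\min\{1,\sqrt{M/n}\}$. This gives the first term of Theorem 3.4.

For the second term, assume $s\ge1$ and write $\bar\kappa=\max\{1,\kappa\}$. Use Section 5.2 with
$$b=\frac\gamma{100},\qquad \Delta=c\min\{1,\sqrt\kappa\},\qquad r=\min\Big\{k,\Big\lceil\frac{4\Lambda}{1+\log\bar\kappa}\Big\rceil\Big\},$$
where $c\le1/10$ is a small universal constant. We will use
$$J\min\{1,\gamma^4\}\le4e^\Lambda,\qquad e^\gamma\le3e^\Lambda. \tag{10}$$
For $s\le m$, these follow from $\gamma^2\le s/m\le2s/J$. For $s>m$, they follow from $J\le4e^\Lambda$.

*Condition (A).* Suppose that $J\le500m$. By (7) and Markov's inequality, more than $s$ loggers fail to cover with probability at most
$$2b^2J/s\le2\cdot10^{-4}J/m\le0.1.$$
If $J>500m$, then $A\ge(J/m)^{-1/25}$, so $JA\ge300m$. Chebyshev's inequality bounds the failure probability by $4/(JA)\le0.1$.

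*Condition (B).* We may take $A_0=A$ in (8). In both worlds, $D\le2\Delta$ and
$$\mathbb ED\le2\varepsilon+2\Delta(1-A)\le6\Delta b^2.$$
By (9), $\|\mathbb E_\pm f^{\otimes i}\|\le\min\{1,3b^2\}(4\Delta/\sqrt K)^i$.

If $r=k$, the sum in (8) is empty. Otherwise $\binom ki\le(ek/r)^i$ for $i>r$, and
$$\frac{16ek\Delta^2}{Kr}\le\frac{15c^2(1+\log\bar\kappa)}{\bar\kappa}\le\frac{50c^2}{\sqrt{e\bar\kappa}}.$$
Since $(e\bar\kappa)^{-r/2}\le e^{-2\Lambda}$, summing the geometric series and using (7) and (10) gives
$$J\chi^2(\Pi_-\|\Pi_+)\lesssim c^2\,J\min\{1,\gamma^4\}\,e^{\gamma}e^{-2\Lambda}\lesssim c^2.$$
Thus (B) holds for small $c$.

*Separation.* We have $\varepsilon\gtrsim\Delta\min\{1,\gamma^2/r^2\}$. If $\kappa>1$, then $\Delta=c$ and $r\le4q_*$. If $\kappa\le1$, then $r\le5\Lambda$, and $\gamma\le3\Lambda$ by (10). In that case (4) gives $\varepsilon\gtrsim\sqrt\kappa\,\gamma^2/\Lambda^2\ge\gamma^2/q_*^2$.

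In both cases $\varepsilon\gtrsim\min\{1,\gamma^2/q_*^2\}$, which completes Theorem 3.4. Taking $m=\lceil J/2\rceil$ and the class $\{h,h'\}$ completes Theorem 4.1. $\square$

Since $d_2\le d_\infty$, these lower bounds remain valid if coverage is defined by $d_2(h\|h_j;P)\le M$, the divergence used for regularization in [7].

## 6 Other Variants of Logs

The difficulty above arises because a record hides the actions its logger neglects. There are two natural remedies. One can store the whole distribution $h_j(\cdot|x)$ in each record of log $j$. Alternatively, one can keep the loggers, so that each can be run on contexts from the other logs.

**Theorem 6.1.** *Let $J\ge2$ and $m=\lceil J/2\rceil$.*

*(a) If each record of log $j$ contains $h_j(\cdot|x)$, the minimax error has order*
$$\min\Big\{1,\ \sqrt{\frac Mn}+\frac1{k\min\{k,\Lambda'\}}\Big\},\qquad \Lambda'=\log\Big(e+\frac J{Mk}\Big).$$

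*(b) If every $h_j(\cdot|x)$ can be computed at every logged context, the minimax error has order $\min\{1,\sqrt{M/n}\}$.*

The proof is in the appendix. For $k\ge M$, the known-weights rate therefore holds for $O(1)$ loggers with ordinary logs, for $O(Mk)$ loggers with full distributions, and for any number of executable loggers. Storing full distributions does not remove the floor $k^{-2}$.

## 7 Conclusion

We determined the cost of not knowing which loggers overlap the target policy. When half of them may fail to do so, pooling gains only logarithmic factors in the worst case and eventually gains nothing. Signed weights attain the optimal rate. Full action distributions postpone the loss, and executable loggers remove it.

Our evaluation bounds are sharp for logs of equal length under $d_\infty$ coverage, although we have not optimized the constants. We do not determine the optimal learning rate for $H<J<H^2$, or the exact rate under $d_2$ coverage alone.

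## Appendix: Proof of Theorem 6.1

**Upper bound in (a).** For bounded $J$, use Case 1 of Theorem 3.4. Otherwise replace $Z$ by
$$Z=\sum_y\big(h(y|x)-Mh_j(y|x)\big)_+\in[0,1].$$
Its mean is still $U_j$, and now $v_j\le U_j(1-U_j)$. Lemma 3.2 holds with the same proof.

For $0<U<1$, apply $|U+\xi|\le U+\operatorname{Re}\xi+|\xi|^2/(2U)$ and the corresponding bound for $|1-U-\xi|$. This gives
$$\cosh g(U+\xi)\le1+\frac{|\xi|^2}{2U(1-U)}.$$
Hence $g(U_j+\tau_j\zeta)\le3|\zeta|/\sqrt k$. This also holds for $U_j\in\{0,1\}$, where $\tau_j=0$. It follows that $2qg\le90q^2/k+|\zeta|^2/10$.

Take $\ell=1$ and $a=q=\lfloor\sqrt{k\min\{k,\Lambda'\}}/30\rfloor$. If $a=0$, the claimed rate is of order one. Otherwise $q\le k'$, and (3) holds with $V=3e^{\Lambda'/10}$. For $J$ above a universal constant, Lemma 3.2 and (2) give error
$$\lesssim a^{-2}+e^{\Lambda'/20}\sqrt{M/n}.$$
If $J\le Mk$, then $\Lambda'$ is bounded. If $J>Mk$, then $\sqrt{M/n}\le2e^{-\Lambda'/2}/k$, so the last term is $\lesssim1/(k\Lambda')$.

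**Upper bound in (b).** Pool the $Jk'$ reserved contexts. Keep the loggers for which the variable $Z$ above vanishes at all of them. Every covering logger is kept, and logger $j$ is kept with probability at most $(1-U_j)^{Jk'}$.

Average $\hat R_j$ over the kept loggers. Given the reserved records, the variance is at most $4M/n$ and the bias is nonnegative. The expected bias is at most
$$\frac2J\sum_jU_j(1-U_j)^{Jk'}\le\frac6n.$$
Markov's and Chebyshev's inequalities give the claim.

**The lower bound $\min\{1,\sqrt{M/n}\}$.** Use the first construction of Section 5.3, in which every logger covers $h$. These loggers are independent of $\delta$ and have the same law in both worlds. Revealing them therefore adds no information, which proves the bound for both (a) and (b).

**The second term in (a).** In the instances of Section 5.1, a record now also shows the dropped action. Apart from labels whose conditional law does not depend on the type, its limiting law is

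| Outcome | $y=0,\ \delta=1$ | $y=0,\ \delta=0$ | $0$ kept, $y\ne0$ | $0$ dropped |
|---|---|---|---|---|
| Probability | $\alpha/K$ | $\beta/K$ | $(\alpha+\beta)(1-1/K)$ | $1-\alpha-\beta$ |

This is again affine in the type. Use Section 5.2 with
$$b=1/100,\qquad r=\min\{k,\lceil\Lambda'\rceil\},\qquad\Delta=cr/k.$$
In both worlds, replace each type with probability $1/100$ by $(\frac12-\Delta,\frac12-\Delta)$. Let $\pi_0$ be the record law of this type. Then (8) holds with $A_0=1/100$. Each logger fails to cover with probability at most $0.02$, so Markov's inequality gives (A).

Under $\pi_0$, the four outcomes have probabilities at least $1/(4K)$, $1/(4K)$, $1/3$ and $2\Delta$. All types lie within $O(\Delta)$ of the reference type. Hence $\|f\|^2\le C\Delta$ for a universal $C$.

Let $f_+$ and $f_-$ come from the same $(u,v)$ in the two worlds. Their types have the same sum $\alpha+\beta$, so they differ only on the first two outcomes. Thus $\|f_+-f_-\|^2\le C\Delta^2/K$. Telescoping the tensor product gives
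$$\|f_+^{\otimes i}-f_-^{\otimes i}\|^2\le i^2(C\Delta)^i\,\Delta/K.$$

If $r=k$, the divergence is zero. Otherwise $r\ge\Lambda'$, and for small $c$, (8) gives
$$J\chi^2(\Pi_-\|\Pi_+)\le\frac{100\,Jcr}{kK}\sum_{i>r}i^2(Cec)^i\lesssim c\,\frac{J}{Mk}\,e^{-r}\le c.$$
So (B) holds, with separation $\varepsilon\asymp\Delta/r^2\asymp1/(k\min\{k,\Lambda'\})$. $\square$
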